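# Minimax Estimation of Group Effects When Rating Counts Respond to the Ratings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The group-specific recommender system of Bi et al. (2017) clusters users by how many ratings they give. We ask how well the effects of such clusters can be estimated when the decision to keep rating depends, in an unknown way, on both preferences and earlier ratings. We consider $n$ independent users, exogenously sampled items with known features of fixed dimension, sub-Gaussian noise of scale $\sigma$, and preferences of mean square at most $\tau^2$. Counts are at least $d$, each count has probability $O(1/L)$, and fixed cutpoints form $N$ balanced groups, where $2\le N\le n$, $4N\le L\le d$, and $\tau^2\ge\sigma^2/d$. For estimators that ignore the order of the ratings, the minimax squared error is of order $\tau^2N/n+\sigma^2/d$, which does not vanish as users are added. For estimators that use the order, it is of order

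$$\frac{\tau^2N}{n}+\sigma^2\min\left\{\frac{N^2}{n},\ \frac{\bar x^{2/3}\log^{1/3}(e/\bar x)}{d}\right\},\qquad \bar x=\min\left\{1,\frac{N^3d}{nL}\right\}.$$

The bounds match up to constants, including the logarithm, and are attained in closed form. For bounded ratings of uniformly sampled items, the upper bound extends to unknown, well-conditioned item factors with one additional term.

**KEYWORDS**
Cold-start problem; Feedback; Group-specific latent factors; Informative cluster size; Minimax rate

## 1. Introduction

A recommender system must often predict for a user about whom little is known. Bi et al. (2017) address this "cold-start" problem by adding to each user's latent factor an effect shared by a group of users. Their distinctive proposal is to form groups from the missing pattern, such as quantiles of the number of ratings. The same article simulates data in which an item is more likely to be rated again when its current average is high. However, the simulated groups are fixed in advance, so the two ideas never meet. In this article, we ask what can be learned about group effects when they do.

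The difficulty is that a count has two sources. It may reflect what a user likes, which is the information that the groups are meant to capture. It may also reflect luck, as when a user leaves after a few disappointing items. In the second case, grouping by count sorts the noise as well as the users.

Each source has its own literature. Counts that depend on latent effects appear in work on informative dropout (Wu and Bailey 1989), informative cluster size (Hoffman et al. 2001), and precision-dependent empirical Bayes (Chen 2022). Chen et al. (2026) model a rating matrix jointly with its missing pattern. For counts that depend on past outcomes, Shin et al. (2020) study the conditional bias of sample means, and Adusumilli et al. (2026) develop empirical Bayes methods. Yuan and Little (2009) allow both sources in a parametric model. Zhang (2005) treats sums of latent variables over sets selected by the data.

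The closest work is Bonhomme et al. (2026). They allow unrestricted feedback and heterogeneity in panel models with a parametric outcome density, characterize the valid moment conditions, and derive efficiency bounds for a fixed number of periods. The simplest case of our estimator is an unbiased moment of their kind. We let the length of the histories and the number of groups grow with the sample. Unbiasedness then becomes too expensive and a cube-root rate appears. To our knowledge, this rate has not been derived before.

Under the assumptions of Sections 2 and 4, we make three contributions. First, we determine the minimax risk for the group effects, jointly in the number of users, the number of groups, and the size and spread of the counts. The main step is a lower bound that hides a change in who leaves behind a compensating feedback rule. Second, we determine the minimax risk of methods that see only the utility matrix, and hence when time stamps improve the rate. Third, we extend the upper bound to unknown item factors.

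Section 2 gives the background and the model, Section 3 the estimator, and Section 4 the theory. Section 5 works out an example, and Section 6 discusses limitations. All proofs follow in the Supplementary Materials.

## 2. Background and Model Framework

### 2.1. Background

Bi et al. (2017) model the mean rating of user $u$ for item $i$ as

$$(\mathbf p_u+\mathbf s_{v_u})'(\mathbf q_i+\mathbf t_{j_i}),\tag{1}$$

where $v_u$ and $j_i$ are group labels and all vectors lie in $\mathbb R^K$. They minimize the residual sum of squares plus $\lambda$ times the squared norms of all parameters. A new user in group $v$ receives the prediction $\hat{\mathbf s}_v'(\hat{\mathbf q}_i+\hat{\mathbf t}_{j_i})$. Given the groups, this fit uses the utility matrix but not the order in which it was filled.

### 2.2. Model Framework

Users are independent and identically distributed, and we omit the index $u$ when possible. Write $\boldsymbol\beta$ for the user's vector $\mathbf p_u+\mathbf s_{v_u}$. The user's $k$th potential rating $r_k$ concerns an item with known feature vector $\mathbf z_k\in\mathbb R^K$. We observe the count $D$ and the pairs $(r_k,\mathbf z_k)$ for $k\le D$. Define the score $\mathbf y_k=r_k\mathbf z_k$ and its error $\boldsymbol\varepsilon_k=\mathbf y_k-\boldsymbol\beta$.

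Let $(\mathcal F_k)$ be a filtration to which the pairs are adapted, with $\boldsymbol\beta$ measurable with respect to $\mathcal F_0$. It may also carry any unobserved traits of the user.

**Assumption 1.** $E\|\boldsymbol\beta\|^2\le\tau^2$, and $E\{\exp(t\varepsilon_{kj})\mid\mathcal F_{k-1}\}\le\exp(\sigma^2t^2/2)$ for all $t\in\mathbb R$, $k\ge1$, and $j\le K$.

For example, let items be drawn independently of the past with $E(\mathbf z_k\mathbf z_k')=\mathbf I$, and let the mean rating be $\boldsymbol\beta'\mathbf z_k$, as in (1) with standardized item vectors. Then $E(\mathbf y_k\mid\mathcal F_{k-1})=\boldsymbol\beta$. The exponential bound holds whenever, in addition, $|y_{kj}|\le\sigma$.

**Assumption 2.** $D$ is finite, and $\{D\ge k\}\in\mathcal F_{k-1}$ for all $k$.

Thus, the decision to give another rating may depend arbitrarily on preferences and on earlier ratings, but not on the noise in that rating. We say that there is *no feedback* if $D$ is $\mathcal F_0$-measurable.

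Known integer cutpoints $d=a_1<\dots<a_N<a_{N+1}=\infty$ define the groups $G_v=\{k:a_v\le k<a_{v+1}\}$. Let $\alpha_v=P(D\in G_v)$.

**Assumption 3.** $D\ge d$, $P(D=k)\le\kappa/L$ for all $k$, and $(\kappa N)^{-1}\le\alpha_v\le\kappa/N$ for all $v$.

Here $L$ measures the spread of the counts. It is of order $d$ when counts vary on their own scale, and of order $\sqrt d$ for Poisson-like counts.

We center the individual factors within groups, so that the target and the loss are

$$\mathbf s_v=E(\boldsymbol\beta\mid D\in G_v),\qquad \mathcal L(\hat{\mathbf s})=\sum_{v=1}^N\alpha_v\|\hat{\mathbf s}_v-\mathbf s_v\|^2 .$$

In the example following Assumption 1, $\mathcal L$ is the excess squared error in predicting a fresh rating from the group label.

*Remark 1.* The features need not be the true item factors. If $\mathbf z_k$ is a standardized indicator of the item's cluster, then $\mathbf s_v$ gives the mean preference of user group $v$ for each item cluster.

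## 3. The General Method

### 3.1. Parameter Estimation

Let $V_v=\{u:D_u\in G_v\}$ and $n_v=|V_v|$, and let $\bar{\mathbf y}_u$ be the average observed score of user $u$. The natural estimator is

$$\tilde{\mathbf s}_v=\frac1{n_v}\sum_{u\in V_v}\bar{\mathbf y}_u .\tag{2}$$

It is biased under feedback, since $V_v$ depends on the noise in $\bar{\mathbf y}_u$.

However, Assumptions 1 and 2 give $E(\mathbf y_a1\{D\ge a\})=E(\boldsymbol\beta1\{D\ge a\})$. The total preference in a group is therefore estimated without bias by the scores of all users who enter it, minus the scores of all users who pass beyond it. This is a sequential moment in the style of Arellano and Bond (1991) and Bonhomme et al. (2026). It is noisy because it uses one rating per user at each cutpoint.

We average over a window of $w$ ratings instead. Let $\mathbf y^\circ_{uk}=\mathbf y_{uk}$ for $k\le D_u$, and $\mathbf y^\circ_{uk}=\bar{\mathbf y}_u$ for $k>D_u$. Define

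$$\mathbf T_u(a)=\frac{1\{D_u\ge a\}}{w}\sum_{k=a}^{a+w-1}\mathbf y^\circ_{uk},\qquad \mathbf T_u(\infty)=\mathbf 0,\tag{3}$$

$$\hat{\mathbf s}_v=\frac1{n_v}\sum_{u=1}^n\{\mathbf T_u(a_v)-\mathbf T_u(a_{v+1})\}.\tag{4}$$

Both (2) and (4) are set to zero outside the event $\mathcal E_v=\{n_v\ge n/(2\kappa N)\}$. Only users who leave inside a window contribute selection bias to (3).

### 3.2. Algorithm

**Algorithm 1.**

1. *(Initialization)* Sort each user's ratings by time and form cumulative sums of the scores.
2. *(Window averages)* Calculate $\mathbf T_u(a_v)$ from (3) for every user and cutpoint.
3. *(Group effects)* Calculate $\hat{\mathbf s}_v$ from (4).

After sorting, the cost is $O\{K(\sum_uD_u+nN)\}$.

### 3.3. Implementation

Define

$$x=\frac{N^3d}{nL},\qquad \bar x=\min(x,1),\qquad \rho=\bar x^{2/3}\log^{1/3}(e/\bar x),$$

$$h_*=\frac12\left\{\frac{\bar x}{\log(e/\bar x)}\right\}^{1/3},\qquad w_*=\max\{1,\lfloor h_*L/N\rfloor\}.$$

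The *proposed estimator* is (4) with $w=w_*$ if $x\le1$, and (2) if $x>1$. It does not require $\sigma$, $\tau$, or a model for the counts.

## 4. Theory

Throughout, we assume

$$2\le N\le n,\qquad 4N\le L\le d,\qquad \kappa\ge2,\qquad \tau^2\ge\sigma^2/d .\tag{5}$$

Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $K$ and $\kappa$.

Let $\mathcal P$ be the class of cutpoints and laws satisfying Assumptions 1–3, and let $\mathcal R=\inf_{\hat{\mathbf s}}\sup_{\mathcal P}E\mathcal L(\hat{\mathbf s})$. Estimators may use the cutpoints and the constants defining the class. Let $\mathcal R_{\rm mat}$ be the same quantity for estimators that are invariant to reordering each user's ratings. Let $\mathcal R_0$ be the minimax risk over the subclass with no feedback.

Our first lemma is a standard consequence of time-uniform concentration (Howard et al. 2020). Write $\bar{\boldsymbol\varepsilon}=\bar{\mathbf y}-\boldsymbol\beta$.

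**Lemma 1.** *Suppose Assumption 1 holds and $d\le D<\infty$. For any event $A$ with $P(A)\le p$, where $0<p\le1$,*

$$E(\|\bar{\boldsymbol\varepsilon}\|^21_A)\le4K\sigma^2p\log(e/p)/d .$$

**Theorem 1.** *Under Assumptions 1–3 and (5), let $1\le w\le L/N$ and $h=Nw/L$. The estimator (4) satisfies*

$$E\mathcal L(\hat{\mathbf s})\le C\left[\frac{\tau^2N}{n}+\frac{\sigma^2N^2}{nw}+1\{w>1\}\frac{\sigma^2h^2\log(e/h)}{d}\right].\tag{6}$$

*The estimator (2) satisfies $E\mathcal L(\tilde{\mathbf s})\le C(\tau^2N/n+\sigma^2/d)$. With no feedback, it satisfies $E\mathcal L(\tilde{\mathbf s})\le C\tau^2N/n$.*

The last term of (6) arises because a fraction of order $h$ of the users may leave inside the windows, and these may be the users with the most extreme noise. The next theorem shows that no method improves on the resulting trade-off.

**Theorem 2.** *Under (5), $\mathcal R_0\ge c\tau^2N/n$ and*

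$$\mathcal R\ge c\left[\frac{\tau^2N}{n}+\sigma^2\min\left\{\frac{N^2}{n},\frac{\rho}{d}\right\}\right].$$

*These bounds hold even if the ratings are known to be Gaussian with variance $\sigma^2$ given $\boldsymbol\beta$, and the counts are known to be exactly uniform.*

Without the order of the ratings, additional users do not remove the bias.

**Theorem 3.** *Under (5), $\mathcal P$ contains two laws with Gaussian noise and common cutpoints under which the unordered ratings have the same distribution. It is also their distribution in a model where $D$ is independent of preferences and ratings. For every $n$, each order-invariant estimator has risk at least $\sigma^2/(36\pi d)$ under one of the two laws.*

**Corollary 1.** *Under (5),*

$$\mathcal R_0\asymp\frac{\tau^2N}{n},\qquad \mathcal R\asymp\frac{\tau^2N}{n}+\sigma^2\min\left\{\frac{N^2}{n},\frac{\rho}{d}\right\},\qquad \mathcal R_{\rm mat}\asymp\frac{\tau^2N}{n}+\frac{\sigma^2}{d}.$$

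*The proposed estimator attains the order of $\mathcal R$.*

*Remark 2.* Suppose $N$ is fixed, $L=d$, and $\tau^2=\sigma^2/d$. The three risks, divided by $\sigma^2$, are of orders

$$\frac1{nd},\qquad \min\left\{\frac1n,\frac{(\log n)^{1/3}}{d\,n^{2/3}}\right\},\qquad \frac1d .$$

A single rating per cutpoint is rate-optimal until $d$ reaches order $(n\log n)^{1/3}$. Beyond that point, the estimation error has a cube-root rate in $n$.

If instead $\tau\asymp\sigma$ and $L=d$, the cube-root term is the leading one when $N\ll n^{1/3}$ and $n^{1/3}\ll d\ll Nn^{1/3}$, up to logarithms. For fixed $N$ and $\tau\asymp\sigma$, the choice $w=1$ is already rate-optimal.

Bi et al. (2017, Corollary 2) give a lower bound on the number of groups. Feedback supplies a constraint in the other direction.

**Corollary 2.** *Along any sequence satisfying (5), with $K$ and $\kappa$ fixed, $\mathcal R/\mathcal R_{\rm mat}\to0$ if and only if*

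$$\frac{N^3d}{nL}\to0\qquad\text{and}\qquad \frac{\tau^2Nd}{\sigma^2n}\to0 .$$

In particular, once there are of order $(nL/d)^{1/3}$ groups, time stamps no longer improve the minimax rate.

Finally, we allow the item factors in (1) to be unknown. Suppose there are $m\ge2$ items and $|r_k|\le1$. Given $\mathcal F_{k-1}$, the observed item $i_k$ is uniform on $\{1,\dots,m\}$, and

$$E(r_k\mid\mathcal F_{k-1},i_k)=\theta_{i_k},$$

where $\boldsymbol\theta\in[-1,1]^m$ is $\mathcal F_0$-measurable and $i_k$ is $\mathcal F_k$-measurable. The target is the cold-start profile $\bar{\boldsymbol\theta}_v=E(\boldsymbol\theta\mid D\in G_v)$.

**Theorem 4.** *In this setting, suppose Assumptions 2 and 3 and the first three conditions of (5) hold. Suppose $\boldsymbol\Sigma=E(\boldsymbol\theta\boldsymbol\theta')/m$ has rank $K$ and $K$th eigenvalue at least a known $\nu>0$. There is an estimator based on $2n$ users such that*

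$$\sum_v\frac{\alpha_v}{m}E\|\hat{\boldsymbol\theta}_v-\bar{\boldsymbol\theta}_v\|^2\le C\left[\frac Nn+\min\left\{\frac{N^2}n,\frac\rho d\right\}+\frac{(1+m/d)\log^2(nm)}{n}\right],$$

*where $C$ also depends on $\nu$.*

The item factors are learned from the first $d$ ratings of each user, which are never subject to selection. This spectral step is similar to one-sided matrix completion (Cao et al. 2023). We do not claim that the last term is sharp.

## 5. An Example

We give an exact calculation using the two acceptance probabilities simulated by Bi et al. (2017). Let $K=1$, $z_k=1$, and $\beta=0$ for every user, with independent $N(0,\sigma^2)$ ratings. After $d$ ratings, a user gives $d$ more with probability $0.85$ if the current average is positive, and with probability $0.2$ otherwise. The two possible counts form two groups, whose true effects are both zero.

With the item vectors held at one, the penalized least-squares estimate of Section 2.1 is

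$$\frac{\sum_{u\in V_v}\bar r_uD_u/(D_u+\lambda)}{1+\sum_{u\in V_v}D_u/(D_u+\lambda)} .$$

For fixed $\lambda>0$ and $n\to\infty$, its limits in the two groups are

$$-\frac{0.65}{0.475}\frac{\sigma}{\sqrt{2\pi d}}\approx-\frac{0.55\sigma}{\sqrt d},\qquad \frac{0.325}{0.525}\frac{\sigma}{\sqrt{2\pi d}}\approx\frac{0.25\sigma}{\sqrt d}.$$

For $d=20$, the spurious difference is about $0.18\sigma$. The counts and averages are positively associated, although the users are identical and the missingness is ignorable. In contrast, (4) with $w=1$ converges to zero in both groups.

## 6. Discussion

Counts can serve as group labels even when they respond to the ratings. In the worst case, however, consistent estimation of the group effects requires the order of the ratings, and its accuracy is governed by $N^3d/(nL)$.

Our results have three main restrictions. First, feedback acts on how many ratings are given, not on which items are rated. Feedback on the regressors can destroy identification in random-coefficient models (Chamberlain 2022). Second, users are independent and the cutpoints are fixed, although they may come from an independent sample. Third, $K$ is treated as a constant, and we have not determined the sharp dependence on it. The roles of users and items can be exchanged, but simultaneous feedback on both sides remains open.

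## Supplementary Materials

### S.1. Proof of Lemma 1

Fix a coordinate $j$ and $t>0$. The process

$$\exp\Big\{\frac t{\sigma^2}\sum_{l\le k}\varepsilon_{lj}-\frac{kt^2}{2\sigma^2}\Big\}$$

is a nonnegative supermartingale starting at one. If $\bar\varepsilon_j\ge t$, its value at $k=D$ is at least $\exp\{dt^2/(2\sigma^2)\}$. Ville's maximal inequality, applied to both signs, gives $P(|\bar\varepsilon_j|\ge t)\le2\exp\{-dt^2/(2\sigma^2)\}$. Therefore,

$$E(\bar\varepsilon_j^21_A)\le\int_0^\infty\min\{p,2e^{-dq/(2\sigma^2)}\}\,\mathrm dq=\frac{2\sigma^2p}{d}\{1+\log(2/p)\}.$$

Summing over $j$ completes the proof. ∎

### S.2. Proof of Theorem 1

By Chebyshev's inequality, $P(\mathcal E_v^c)\le4/(n\alpha_v)\le4\kappa N/n$. Since $\sum_v\alpha_v\|\mathbf s_v\|^2\le\tau^2$, the events $\mathcal E_v^c$ contribute at most $C\tau^2N/n$ to the risk of either estimator. On $\mathcal E_v$, we have $\alpha_v/n_v^2\le CN/n^2$.

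Write $\mathbf T_u(a)=\boldsymbol\beta_u1\{D_u\ge a\}+\mathbf M_u(a)+\mathbf B_u(a)$, where

$$\mathbf M_u(a)=\frac1w\sum_{k=a}^{a+w-1}1\{D_u\ge k\}\boldsymbol\varepsilon_{uk},\qquad \mathbf B_u(a)=1\{D_u\ge a\}\frac{(a+w-1-D_u)_+}{w}\,\bar{\boldsymbol\varepsilon}_u .$$

The remaining risk of (4) is at most $CN/n^2$ times

$$\sum_vE\Big\|\sum_u(\boldsymbol\beta_u-\mathbf s_v)1\{D_u\in G_v\}\Big\|^2+\sum_vE\Big\|\sum_u\mathbf M_u(a_v)\Big\|^2+\sum_vE\Big\|\sum_u\mathbf B_u(a_v)\Big\|^2 .$$

The summands in the first term are centered and independent across users, so that term is at most $n\tau^2$. By Assumptions 1 and 2, $\mathbf M_u(a)$ is a sum of martingale differences. The second term is therefore at most $NnK\sigma^2/w$.

The third term vanishes if $w=1$. Otherwise, let $W_v=\{a_v,\dots,a_v+w-1\}$ and $W=\bigcup_vW_v$. Then $P(D\in W_v)\le\kappa h/N$. Independence and the Cauchy–Schwarz inequality give

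$$E\Big\|\sum_u\mathbf B_u(a_v)\Big\|^2\le\Big(\frac{n^2\kappa h}N+n\Big)E(\|\bar{\boldsymbol\varepsilon}\|^21\{D\in W_v\}).$$

By Assumption 3, consecutive cutpoints are at least $L/(\kappa^2N)$ apart. Each count thus lies in at most $\kappa^2+1$ windows. Lemma 1, with $A=\{D\in W\}$ and $p=\min(1,\kappa h)$, bounds the third term by

$$C(n^2h/N+n)\,\sigma^2h\log(e/h)/d .$$

Multiplying by $N/n^2$, and using $h\log(e/h)\le1$ and $w\le d$, proves (6).

For (2), the contribution of the $\boldsymbol\beta_u$ is as above. On $\mathcal E_v$,

$$\alpha_v\Big\|\frac1{n_v}\sum_{u\in V_v}\bar{\boldsymbol\varepsilon}_u\Big\|^2\le\frac Cn\sum_{u\in V_v}\|\bar{\boldsymbol\varepsilon}_u\|^2 .$$

By Lemma 1, these terms contribute at most $C\sigma^2/d$ in total. With no feedback, the vectors $\bar{\boldsymbol\varepsilon}_u1\{D_u\in G_v\}$ are centered, so they contribute at most $C\sigma^2N/(nd)\le C\tau^2N/n$. ∎

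### S.3. Preliminaries for the Lower Bounds

By scaling, take $\sigma=1$. We take $K=1$ and $z_k=1$; for larger $K$, pad the vectors with zeros. Given $\beta$, the ratings are independent $N(\beta,1)$. Put $S_k=r_1+\dots+r_k$.

*Constructing counts.* Let $\omega_l(\beta,r_1,\dots,r_l)\ge0$ be finitely many functions that sum to one on every sequence of ratings. Take an independent uniform variable $U$, and set

$$D=\min\Big\{l:\sum_{j\le l}\omega_j\ge U\Big\}.$$

Then $P(D=l\mid\beta,r_1,r_2,\dots)=\omega_l$. Assumption 2 and the exponential bound in Assumption 1 hold with $\mathcal F_k$ generated by $(\beta,U,r_1,\dots,r_k)$.

*Assouad's argument* (Tsybakov 2009, Chapter 2). Consider laws indexed by $\xi\in\{-1,1\}^J$, with common cutpoints and $\alpha_v=1/N$. Suppose $J$ distinct groups have effects $c_j+\xi_j\Delta$, where $c_j$ does not depend on $\xi$. Suppose also that changing one coordinate of $\xi$ changes the law of one user's data by at most $1/(2n)$ in $\chi^2$ divergence. Then every estimator satisfies

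$$\max_\xi E_\xi\mathcal L\ge\frac{J\Delta^2}{2N}.\tag{7}$$

Indeed, neighboring sample laws have Kullback–Leibler divergence at most $1/2$, and hence total variation at most $1/2$. Their average squared error for the corresponding group is therefore at least $\Delta^2/2$. Averaging over $\xi$ gives (7).

*Elementary relations.* Since $\bar x^{2/3}/2\le h_*\le\bar x^{1/3}/2$, we have, for $h=Nw/L$,

$$h_*^2\log(e/h_*)\asymp\rho,\qquad \frac{\bar x}{h_*}=2\rho,\qquad \frac{x}{hd}=\frac{N^2}{nw}.\tag{8}$$

### S.4. Proof of Theorem 2

Replace $L$ by $4N\lfloor L/(4N)\rfloor\ge L/2$. This does not decrease $\rho$, and a uniform count on this many values satisfies the original Assumption 3, since $\kappa\ge2$. We may therefore assume that $4N$ divides $L$.

In all laws below, $D$ is uniform on $\{d,\dots,d+L-1\}$ and $a_v=d+(v-1)L/N$ for $v\le N$.

**Step 1: the term $\tau^2N/n$.** Draw $D$ first. Given $D\in G_v$, let $\beta=\pm\tau$ with probabilities $(1\pm\xi_v\delta)/2$, where $\delta^2=N/(16n)$. There is no feedback, and $s_v=\xi_v\delta\tau$. Even if $\beta$ is observed, changing $\xi_v$ has $\chi^2$ divergence

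$$\frac{4\delta^2}{N(1-\delta^2)}\le\frac1{2n}.$$

Thus, (7) gives $\mathcal R\ge\mathcal R_0\ge c\tau^2N/n$.

**Step 2: the construction with feedback.** Fix an integer $1\le w\le L/(2N)$ and a number $0<\gamma\le10^{-3}$. Put

$$h=\frac{Nw}L,\qquad \ell^2=1+\frac14\log\frac1h,\qquad \mu=\frac\ell{\sqrt d},\qquad \eta=\frac1{16\ell^2}.$$

Let $\beta$ equal $\mu$, $-\mu$, or $0$ with probabilities $\eta$, $\eta$, and $1-2\eta$. Then $E\beta^2=1/(8d)\le\tau^2$.

Let $J=\lfloor(N+2)/4\rfloor\ge N/5$. For $j\le J$, define

$$I_j=\{a_{2j}-w,\dots,a_{2j}-1\},\qquad I=\bigcup_jI_j,\qquad H=\{d+3L/4,\dots,d+L-1\}.$$

Then $I_j\subset G_{2j-1}$ and $I_j+w\subset G_{2j}$. All of these counts precede $H$, and $|I|\le hL$.

Densities are taken with respect to independent standard normal ratings, whose expectation is denoted by $E_0$. Let

$$\Lambda_k^\pm=\exp(\pm\mu S_k-k\mu^2/2),\qquad \phi_k=1\{|S_k|\le\sqrt k\},\qquad g_k^\pm=\frac{\gamma\phi_k}{L\eta\Lambda_k^\pm}.$$

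Since $k\le2d$ and $\ell\ge1$, we have $\Lambda_k^\pm\ge e^{-3\ell^2}$ whenever $\phi_k=1$. Consequently,

$$\sum_{k\in I}g_k^\pm\le16\gamma h\ell^2e^{3\ell^2}\le16\gamma he^{4\ell^2}=16e^4\gamma<1 .$$

*Users with $\beta=\pm\mu$.* For each $k\in I_j$, assign probability $g_k^\pm$ to the count $k+w$ if the sign of $\beta$ equals $\xi_j$, and to the count $k$ otherwise. Spread the remaining probability uniformly over $H$.

These users contribute $\gamma\phi_k/L$ to the density of the data at count $k$. At count $k+w$, they contribute

$$\frac{\gamma\phi_k}{L}\left\{e^{-w\mu^2/2}\cosh(\mu Z_k)+\xi_jA_k\right\},$$

where

$$Z_k=S_{k+w}-S_k,\qquad A_k=e^{-w\mu^2/2}\sinh(\mu Z_k).$$

Their contributions on $H$ do not depend on $\xi$. Neither does $b_l=P(\beta\ne0,D=l)$, and

$$b_l\le\max(\gamma,8\eta)/L\le1/(2L).$$

*Users with $\beta=0$.* Their stopping rule is chosen to cancel the visible dependence on $\xi_j$. Let $\tilde A_k$ be $A_k$ clipped to $[-1,1]$. Define

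$$\delta_{k+w}=-\frac{\gamma\xi_j\phi_k\tilde A_k}{L}\quad(k\in I_j),\qquad \delta_l=-\frac4L\sum_{k\in I}\delta_{k+w}\quad(l\in H),$$

and set $\delta_l=0$ at all other counts. For $d\le l<d+L$, assign the count $l$ probability

$$\omega_l=\frac{1/L-b_l+\delta_l}{1-2\eta}.$$

We have $|\delta_l|\le1/(4L)$ and $\sum_l\delta_l=0$, and each $\delta_l$ depends only on the first $l$ ratings. These are therefore valid count probabilities in the sense of Section S.3.

Moreover, $\tilde A_k$ is symmetric about zero and independent of $\phi_k$ under $E_0$, so $E_0\delta_l=0$. Thus, $D$ is exactly uniform. At every count, the density of the data is at least $1/(4L)$.

**Step 3: separation and information.** Let $c_0=E_0\phi_k=2\Phi(1)-1$. Each count in $I_j+w$ receives mass $c_0\gamma/L$ from users with $\beta=\xi_j\mu$, and none from users with $\beta=-\xi_j\mu$. Hence

$$s_{2j}=c_j+\xi_jc_0\gamma h\mu,\tag{9}$$

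with $c_j$ independent of $\xi$.

Changing $\xi_j$ changes the density of the data in two places only. Up to sign, the changes are

$$\frac{2\gamma}{L}\phi_k(A_k-\tilde A_k)\ \text{ at count }k+w,\ k\in I_j,\qquad \frac{8\gamma}{L^2}\sum_{k\in I_j}\phi_k\tilde A_k\ \text{ at each count in }H .$$

Let $p=w/L$, and let $A$ have the common law of the $A_k$. The lower bound on the density and the Cauchy–Schwarz inequality give

$$\chi^2\le16\gamma^2p\,E_0(A-\tilde A)^2+64\gamma^2p^2E_0A^2 .$$

Put $t=\mu\sqrt w$. Since $L\le d$, we have $t^2\le\ell^2p$. Also $p\le h$ and $\ell^2\le h^{-1/4}$. It follows that $t\le1$ and $t^4\le p$.

By convexity, $|A|\le t\sinh|Z|$ for a standard normal variable $Z$. Therefore,

$$E_0A^2\le Ct^2,\qquad E_0(A-\tilde A)^2\le E_0A^6\le Ct^6\le Cpt^2 .$$

For a numerical constant $C_0$, we conclude that

$$\chi^2\le C_0\gamma^2p^2t^2=\frac{C_0\gamma^2h^3\ell^2}{nx}.\tag{10}$$

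**Step 4: the choice of parameters.** Take $\gamma^2=\min\{10^{-6},x/(2C_0h^3\ell^2)\}$. Equations (7), (9), and (10) give

$$\mathcal R\ge\frac cd\min\left\{h^2\log\frac eh,\ \frac xh\right\}.$$

Choose $w=w_*$, which is at most $L/(2N)$.

- If $h_*\ge N/L$, then $h_*/2\le h\le h_*$. Both terms in the minimum are at least $c\rho$ by (8).
- If $h_*<N/L$, then $w=1$ and $h>h_*$. The first term is at least $c\rho$, because $h^2\log(e/h)$ is increasing on $(0,1]$. The second equals $dN^2/n$.

In either case, $\mathcal R\ge c\min(N^2/n,\rho/d)$. Combining this with Step 1 proves the theorem. ∎

### S.5. Proof of Theorem 3

Let $E_*$ denote expectation when $\beta\sim N(0,1/d)$. Under this law, $\beta$ given $r_1,\dots,r_k$ is $N(c_kS_k,c_k)$, where $c_k=1/(k+d)$. For $d\le k<2d$, define

$$g_k=\operatorname{sign}(\beta-2c_{2k}S_k),\qquad \varrho_k=\frac d{2k+d},\qquad \Psi=2\Phi-1 .$$

Since $c_k-2c_{2k}=-c_k\varrho_k$,

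$$E_*(g_k\mid r_1,\dots,r_k)=-\Psi(\varrho_k\sqrt{c_k}\,S_k).$$

Let $\psi_k(\beta)=\Psi(\zeta_k\beta)$, where $\zeta_k=\varrho_k\{c_k(1-\varrho_k^2)\}^{-1/2}$. For $X\sim N(a,b)$, we have $E\Psi(\zeta X)=\Psi(\zeta a/\sqrt{1+\zeta^2b})$. Hence

$$E_*(g_k+\psi_k\mid r_1,\dots,r_k)=0.\tag{11}$$

Next,

$$E_*(g_k\mid r_1,\dots,r_{2k})=\Psi\{\sqrt{c_{2k}}\,(S_{2k}-2S_k)\}.$$

This changes sign when the two halves of the sample are exchanged. By exchangeability, for every bounded symmetric function $f$,

$$E_*\{g_kf(r_1,\dots,r_{2k})\}=0.\tag{12}$$

For $d\le k<2d$, define the nonnegative weights

$$\Gamma_k^\pm=\frac{1\mp(g_k+\psi_k)/2}{2d},\qquad \Gamma_{2k}^\pm=\frac{1\pm g_k/2}{2d}.$$

Their sum is

$$\Gamma^\pm(\beta)=1\mp\frac1{4d}\sum_k\psi_k(\beta),$$

which is positive and depends on $\beta$ only. Let $\beta$ have density $\Gamma^\pm$ relative to $N(0,1/d)$, and use the count probabilities $\omega_l=\Gamma_l^\pm/\Gamma^\pm$. Since each $\psi_k$ is odd, this defines two probability laws, both with $E\beta^2=1/d$.

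By (11) and (12), for every bounded symmetric $f$ and each of the $2d$ possible counts $l$,

$$E_\pm\{f(r_1,\dots,r_l)1\{D=l\}\}=\frac1{2d}E_*f(r_1,\dots,r_l).$$

The unordered data therefore have the same law as when $D$ is uniform on these counts and independent of everything else.

Divide the counts below $2d$ into $\lceil N/2\rceil$ consecutive groups and the other counts into $\lfloor N/2\rfloor$ consecutive groups, as evenly as possible. Since $d\ge4N$, each group contains between $d/N$ and $4d/N$ possible counts. Assumption 3 follows.

Under $E_*$, the normal variable $\beta-2c_{2k}S_k$ has variance $(d+4k)/(2k+d)^2$ and covariance $1/(2k+d)$ with $\beta$. Thus,

$$E_\pm(\beta\mid D=2k)=\pm\tfrac12E_*(\beta g_k)=\pm\{2\pi(d+4k)\}^{-1/2}.$$

The groups with counts at least $2d$ have total probability $1/2$. Their effects are opposite under the two laws and have absolute value at least $(18\pi d)^{-1/2}$. An order-invariant estimator has the same distribution under both laws, so the average of its two risks is at least $1/(36\pi d)$. ∎

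### S.6. Proofs of Corollaries 1 and 2

The lower bounds in Corollary 1 follow from Theorems 2 and 3. Theorem 1 gives the upper bounds for $\mathcal R_0$ and $\mathcal R_{\rm mat}$. For the proposed estimator, there are three cases.

- If $x\le1$ and $h_*\ge N/L$, then (6) and (8) give the bound $C(\tau^2N/n+\sigma^2\rho/d)$. Here $2\rho/d=x/(h_*d)\le N^2/n$.
- If $x\le1$ and $h_*<N/L$, then $w_*=1$, and (6) gives $C(\tau^2N/n+\sigma^2N^2/n)$. Here $N^2/n\le2\rho/d$.
- If $x>1$, then $\rho=1$ and $N^2/n=xL/(Nd)\ge4/d$, so the bound for (2) applies.

For Corollary 2, put $Q=\tau^2Nd/(\sigma^2n)$. Then

$$\frac{\mathcal R}{\mathcal R_{\rm mat}}\asymp\frac{Q+\min(xL/N,\rho)}{Q+1}.$$

Since $L/N\ge4$, this tends to zero if and only if $Q\to0$ and $x\to0$. ∎

### S.7. Proof of Theorem 4

Let $d_0=\lfloor d/2\rfloor$ and $\bar m=1+m/d$, and let $\mathbf e_i$ be the $i$th coordinate vector. For each of the first $n$ users, form

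$$\mathbf Y=\frac{\sqrt m}{d_0}\sum_{k=1}^{d_0}r_k\mathbf e_{i_k},\qquad \mathbf Y_*=\frac{\sqrt m}{d_0}\sum_{k=d_0+1}^{2d_0}r_k\mathbf e_{i_k},\qquad \mathbf X=\mathbf Y\mathbf Y_*' .$$

Given $\mathcal F_0$ and $\mathcal F_{d_0}$, respectively, $\mathbf Y$ and $\mathbf Y_*$ have mean $\boldsymbol\theta/\sqrt m$. Their conditional second-moment matrices are bounded by $\boldsymbol\theta\boldsymbol\theta'/m+\mathbf I/d_0$. Hence $E\mathbf X=\boldsymbol\Sigma$, and both $\|E\mathbf X\mathbf X'\|$ and $\|E\mathbf X'\mathbf X\|$ are at most $C\bar m$.

Let $R$ be the largest number of times that any of these users rates one item within the first $2d_0$ ratings. Then $\max_u\|\mathbf X_u\|\le mR/d_0$. Binomial tail bounds and a union bound give $ER^2\le C\{d/m+\log(nm)\}^2$.

We use the following inequality of Tropp (2016). If $\mathbf F$ is a sum of independent centered $m\times m$ matrices $\mathbf F_u$, then

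$$E\|\mathbf F\|^2\le C\log m\,\max(\|E\mathbf F\mathbf F'\|,\|E\mathbf F'\mathbf F\|)+C\log^2m\;E\max_u\|\mathbf F_u\|^2 .$$

Let $\hat{\boldsymbol\Sigma}$ be the symmetrized average of the $\mathbf X_u$, and let $\epsilon^2=\bar m\log^2(nm)/n$. The inequality gives $E\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|^2\le C(\epsilon^2+\epsilon^4)$, and therefore

$$E\min(1,\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|^2)\le C\epsilon^2 .$$

Let $\hat{\mathbf U}$ and $\mathbf U$ contain the leading $K$ eigenvectors of $\hat{\boldsymbol\Sigma}$ and $\boldsymbol\Sigma$. By Yu et al. (2015, Theorem 2), some orthogonal $\mathbf O$ satisfies

$$\|\hat{\mathbf U}\mathbf O-\mathbf U\|_F\le\sqrt{8K}\,\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|/\nu .$$

The left side is also at most $2\sqrt K$. Since $\Sigma_{ii}\le1/m$, each row of $\mathbf U$ has norm at most $(m\nu)^{-1/2}$. Project each row of $\hat{\mathbf U}$ onto the ball of that radius to obtain $\tilde{\mathbf U}$. Then

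$$\|\tilde{\mathbf U}\|\le1,\qquad E\|\tilde{\mathbf U}\mathbf O-\mathbf U\|_F^2\le C\epsilon^2 .$$

Apply the proposed estimator to the other $n$ users, using the rows of $\sqrt m\,\tilde{\mathbf U}$ as item features. Conditionally on the first sample, Assumption 1 holds with $\boldsymbol\beta=\tilde{\mathbf U}'\boldsymbol\theta/\sqrt m$ and $\sigma^2=\tau^2=1/\nu$.

Set $\hat{\boldsymbol\theta}_v=\sqrt m\,\tilde{\mathbf U}\hat{\mathbf s}_v$. Since $\mathbf U\mathbf U'\bar{\boldsymbol\theta}_v=\bar{\boldsymbol\theta}_v$ and $\|\bar{\boldsymbol\theta}_v\|\le\sqrt m$,

$$m^{-1/2}\|\hat{\boldsymbol\theta}_v-\bar{\boldsymbol\theta}_v\|\le\|\hat{\mathbf s}_v-\mathbf s_v\|+2\|\tilde{\mathbf U}\mathbf O-\mathbf U\|_F .$$

Corollary 1 completes the proof. ∎
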